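# Attenuation limits for unstable multi-agent systems: Minmax versus synchronization in graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minmax strategy in a graphical game guarantees an attenuation level $\beta$ against arbitrary inputs of an agent's neighbors. This article asks which levels are compatible with synchronization of the actual network. The agents are identical reachable discrete-time linear systems with spectral radius $\rho>1$. Each observes only its local neighborhood error, and its neighbors' inputs are weighted by the normalized edge weights. With suitable state and disturbance weights, a single-input agent can guarantee any level above the Mahler measure $M$ of its dynamics. We prove that single-input strategies with a uniform guarantee at a level $\beta<\rho M$ fail to synchronize large complete graphs, even if they are nonlinear, time-varying and tailored to the graph. Conversely, one fully distributed strategy, using the agent model and a common clock, guarantees an explicit finite level and synchronizes every leader-rooted directed graph under square-summable disturbances. The threshold is found exactly when one eigenvalue is unstable and the others lie strictly inside the unit circle. Synchronization then raises the infimal level from $\rho$ to $\rho^2$ for one input, and leaves it at $\rho$ for two or more independent inputs.

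## 1 Introduction

Distributed control of multi-agent systems (MAS) aims to make all agents follow a leader using local measurements. Graphical games give each agent its own cost and lead to coupled Hamilton–Jacobi equations [2,3]. The minmax formulation [4] removes the coupling: each agent treats its neighbors as adversaries and solves a local $H_\infty$ problem. Wang, Guay, Wang and Zhang [1] developed this formulation for discrete-time MAS with disturbances. They state that, under a local gain condition, the minmax strategy attenuates adversarial inputs, is fully distributed, and synchronizes the network. They introduce the smallest achievable attenuation level but do not determine it.

For unstable agents, attenuation and synchronization have been studied separately. The best gain from a matched disturbance to the control of one single-input plant is the Mahler measure $M$ [5]. Synchronization by a common static gain requires conditions linking $M$ to the Laplacian spectrum [6,7]. A recent heterogeneous extension also uses this spectrum and leaves fully distributed design open [8]. Protocols that need no graph information exist for classes of neutrally stable agents [9], and adaptive ones exist in continuous time [10]. These results do not say whether an unstable discrete-time agent can keep a minmax guarantee and also synchronize on every graph, or at what level.

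In this article, the lower bound $\rho M$ is proved for all single-input strategies based on the local error (Theorem 1). A fully distributed strategy with a finite level is then constructed (Theorem 2). For a single-input agent with one unstable mode and otherwise strictly stable modes, the bounds meet at the square of the single-agent optimum (Corollary 1). With several unstable or marginal modes a gap remains. Section 5 also shows that the synchronization statement of Reference [1] fails for unstable agents. Corollary 2 recovers the three properties for the heterogeneous model of that article, using a different strategy.

The construction uses three known ideas: signalling through the plant with time-varying decentralized feedback [11], finite-time extrapolation of a network iteration [12], and search through a dense list of controllers driven by accumulated energy [13]. The additional task here is to coordinate the search among agents with an arbitrarily small increase in their worst-case gain.

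***Notations:*** $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the $\ell_2$ norm of a sequence or the spectral norm of a matrix. The spectral radius is $\rho(\cdot)$, the pseudoinverse is $(\cdot)^\dagger$, and $\otimes$ is the Kronecker product. The letter $C$ denotes a constant that may change from line to line.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

There are $N$ followers, with edge weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $j$ is a neighbor of agent $i$ if $a_{ij}>0$. Let $d_i=\sum_j a_{ij}$. Set $g_i=1$ if agent $i$ is pinned to the leader, and $g_i=0$ otherwise.

**Assumption 1.** Every follower is reachable from the leader by a directed path.

Define $P_{ij}=a_{ij}/(d_i+g_i)$. The matrix $P$ is nonnegative with row sums at most one, and it is standard that Assumption 1 gives $\rho(P)<1$. Let $\mathcal K_N$ be the complete graph with unit weights and every follower pinned. On this graph $P_{ij}=1/N$ for $i\ne j$.

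### 2.2 Problem formulation

The followers and the leader obey
$$x_{i,k+1}=Ax_{i,k}+Bu_{i,k}+E_iw_{i,k},\qquad x_{0,k+1}=Ax_{0,k},$$
where $x_{i,k}\in\mathbb R^n$, $u_{i,k}\in\mathbb R^p$ and $w_i\in\ell_2$.

**Assumption 2.** The pair $(A,B)$ is reachable, $B$ has rank $p$, and $\rho:=\rho(A)>1$.

Assumption 2 holds throughout. Counting multiplicities, let $m$ be the number of eigenvalues of $A$ of modulus at least one, and let $M=\prod_\lambda\max\{1,|\lambda|\}$.

The normalized local neighborhood error is
$$\delta_{i,k}=\frac{\sum_j a_{ij}(x_{j,k}-x_{i,k})+g_i(x_{0,k}-x_{i,k})}{d_i+g_i}.$$
It satisfies
$$\delta_{i,k+1}=A\delta_{i,k}+B(v_{i,k}-u_{i,k})+\omega_{i,k},\tag{1}$$
where $v_i=\sum_jP_{ij}u_j$ and $\omega_i=\sum_jP_{ij}E_jw_j-E_iw_i$.

A *strategy* of agent $i$ is any sequence of maps $(\delta_{i,0},\dots,\delta_{i,k})\mapsto u_{i,k}$. The maps may depend on $i$ and on the entire graph. A strategy is *fully distributed* if the same maps are used at every node of every graph.

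**Definition 1.** A strategy *secures level $\beta$* with constants $q,c>0$ if
$$q\|\delta_i\|^2+\|u_i\|^2\le\beta^2\sum_jP_{ij}\|u_j\|^2+c\big(|\delta_{i,0}|^2+\|\omega_i\|^2\big)\tag{2}$$
along (1), for every $\delta_{i,0}$ and all square-summable $u_j$ $(j\neq i)$ and $\omega_i$.

**Remark 1.** This is the minmax guarantee of Reference [1] with $R_{ii}=I$ and $R_{ij}=P_{ij}I$, where the state weight may be small and the disturbance weights large. Theorem 1 uses (2) only for $\omega_i=0$, so it covers every positive definite state weight and all disturbance weights. For $p=1$, other positive input weights only rescale $\beta$ at each node. Indeed, the least value of $\sum_jR_{ij}u_j^2$ that produces a given $v_i$ is $v_i^2/\sum_j(P_{ij}^2/R_{ij})$.

For $p=1$, Reference [5] proves that
$$\inf_{K:\ \rho(A-BK)<1}\big\|K(zI-A+BK)^{-1}B\big\|_{H_\infty}=M.$$
Hence a static feedback secures any level $\beta>M$ for suitable $q$ and $c$.

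**Definition 2.** A profile of strategies *synchronizes* a network if $x_{i,k}-x_{0,k}\to0$ for all $i$, all initial states and all $\ell_2$ disturbances. Let $\beta_{\rm sync}$ be the infimum of the levels $\beta$ for which there are $q,c>0$ such that every graph satisfying Assumption 1 has a synchronizing profile securing level $\beta$ with these constants.

Since $I-P$ is invertible, synchronization is equivalent to $\delta_{i,k}\to0$ for all $i$. The objective is to determine $\beta_{\rm sync}$.

## 3 Lower bound for the non-cooperative graphical game

In this section $p=1$. Inequality (2) gives each agent an energy budget that grows with the inputs it has received. We show that on $\mathcal K_N$ the average budget cannot outgrow the squared average error when $\beta<\rho M$.

### 3.1 Feasible actions of one agent

Fix $\gamma>0$ and consider
$$\xi_{k+1}=A\xi_k+B(v_k-U_k).\tag{3}$$
Call $(\delta,u,s)\in\mathbb R^n\times\mathbb R\times\mathbb R$ *feasible* if, for every $v\in\ell_2$, there is $U\in\ell_2$ such that $U_0=u$, the solution of (3) from $\xi_0=\delta$ lies in $\ell_2$, and
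$$\|U\|^2\le s+\gamma^2\|v\|^2 .$$
Averaging the responses to the same $v$ shows that the feasible triples form a convex set. Taking $v=0$ shows that $s\ge0$.

**Lemma 1.** *Let $\gamma>M$ and $\theta>\gamma/M$. There is a constant $C$ such that every feasible triple satisfies*
$$s+(\gamma^2-1)u^2\le\theta^2s+C|\delta|^2.\tag{4}$$

*Proof.* Identify a sequence with its generating function in the Hardy space $H^2$ of the unit disc, with variable $\zeta$. Let $\mathfrak b$ be the real Blaschke product whose zeros are $1/\lambda$ for the eigenvalues with $|\lambda|>1$, with sign chosen so that $\mathfrak b(0)=1/M$. Set
$$\kappa=1-\mathfrak b/M,\qquad \sigma=1-M^{-2}.$$
For $h\in H^2$ we have $\langle\mathfrak bh,\kappa\rangle=h(0)/M-h(0)/M=0$. In particular, $\|\kappa\|^2=\kappa(0)=\sigma$.

By reachability, there is a finitely supported $U^0$ with $U^0_0=0$ and $\|U^0\|\le C|\delta|$ that drives (3) from $\delta$ to zero when $v=0$. Apply feasibility with $v=\tau\kappa$ for a real $\tau$, and put $\tilde U=U-U^0$. The input $v-\tilde U$ then produces a state $\tilde\xi\in\ell_2$ from the zero initial state.

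In controller canonical form, one coordinate $\tilde\xi^{1}$ of the state satisfies
$$\det(I-\zeta A)\,\tilde\xi^{1}=\zeta^n(v-\tilde U).$$
Thus $v-\tilde U$ vanishes, with multiplicity, at the zeros of $\mathfrak b$. Therefore $\tilde U=\tau\kappa+\mathfrak bh$ for some $h\in H^2$. Evaluating at zero gives $h(0)=M(u-\tau\sigma)$, and orthogonality gives
$$\|\tilde U\|^2\ge\tau^2\sigma+M^2(u-\tau\sigma)^2.\tag{5}$$

Choose $\tau=-M^2u/(\gamma^2-M^2)$. The right side of (5) then equals
$$\gamma^2\|v\|^2+\Phi u^2,\qquad \Phi=\frac{M^2(\gamma^2-1)}{\gamma^2-M^2}.$$
On the other hand, for every $\varepsilon>0$,
$$\|\tilde U\|^2\le(1+\varepsilon)(s+\gamma^2\|v\|^2)+C_\varepsilon|\delta|^2 .$$
Since $\|v\|^2$ is a fixed multiple of $u^2$, we obtain
$$(\Phi-C\varepsilon)u^2\le(1+\varepsilon)s+C_\varepsilon|\delta|^2 .$$
Finally, $1+(\gamma^2-1)/\Phi=\gamma^2/M^2<\theta^2$. A sufficiently small $\varepsilon$ therefore gives (4). ∎

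**Remark 2.** Inequality (5) does not use $\gamma>M$. For $\delta=u=s=0$ it gives $\|U\|\ge M\|v\|$. Thus $M$ is the infimal level of an unpinned agent even among nonlinear strategies.

### 3.2 Loss of synchronization on complete graphs

**Theorem 1.** *Let $p=1$ and $0<\beta<\rho M$.*

**1)** *For every $c>0$ there is $N_0=N_0(A,B,\beta,c)$ with the following property. If $N\ge N_0$ and every agent of $\mathcal K_N$ secures level $\beta$ with constant $c$ and some $q>0$, then there are arbitrarily small initial errors that grow exponentially with $w=0$.*

**2)** *If $E_i=B$ for all $i$, there is $N_0=N_0(A,B,\beta)$ such that, for $N\ge N_0$, no profile securing level $\beta$ synchronizes $\mathcal K_N$, whatever its constants. An arbitrarily small one-step disturbance causes exponential growth from zero initial error.*

*Proof.* Fix $\gamma$ and $\theta$ with $\max\{\beta,M\}<\gamma<\rho M$ and $\gamma/M<\theta<\rho$. Take $N\ge\gamma$ so large that $\beta^2N/(N-1)\le\gamma^2$.

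**1)** Let $w=0$ and $\delta_{i,0}=\epsilon_0B$ for all $i$, where $\epsilon_0\ne0$. This corresponds to $x_{i,0}-x_{0,0}=-N\epsilon_0B$. Along the network trajectory, define
$$s_{i,k}=c|\delta_{i,0}|^2+\sum_{l<k}(\gamma^2v_{i,l}^2-u_{i,l}^2).$$

Each triple $(\delta_{i,k},u_{i,k},s_{i,k})$ is feasible. To see this, extend $v_{i,0},\dots,v_{i,k-1}$ by an arbitrary $\ell_2$ tail to a sequence $v'$. In (2), let every neighbor play $Nv'/(N-1)$. Their aggregate input is $v'$, and their term in (2) is at most $\gamma^2\|v'\|^2$. Through time $k$, agent $i$ sees the same errors as in the network and so takes the same actions. Subtracting these past terms from (2) gives the required energy bound. The state is square-summable because $q>0$.

Let a bar denote the average over the agents. By convexity, $(\bar\delta_k,\bar u_k,\bar s_k)$ is feasible. On $\mathcal K_N$ we have $v_i=\bar u-u_i/N$. Hence
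$$\bar\delta_{k+1}=A\bar\delta_k-B\bar u_k/N.\tag{6}$$
With $S_k=N^{-1}\sum_i(u_{i,k}-\bar u_k)^2$, we also have
$$\bar s_{k+1}=\bar s_k+\big(\gamma^2(1-1/N)^2-1\big)\bar u_k^2+\big(\gamma^2/N^2-1\big)S_k\le\bar s_k+(\gamma^2-1)\bar u_k^2 .$$
Lemma 1 now gives, with $C$ independent of $N$,
$$\sqrt{\bar s_{k+1}}\le\theta\sqrt{\bar s_k}+C|\bar\delta_k|,\qquad|\bar u_k|\le C\big(\sqrt{\bar s_k}+|\bar\delta_k|\big).\tag{7}$$

Write $\mathbb R^n=\mathcal X_+\oplus\mathcal X_-$, where $\mathcal X_+$ is the spectral subspace for the eigenvalues of modulus $\rho$ and $\mathcal X_-$ is that for the others. Superscripts $\pm$ denote components. Choose $\theta<\lambda_1<\lambda_2<\rho$ and norms on these subspaces such that
$$|Ax|_+\ge\lambda_2|x|_+\ \text{ on }\mathcal X_+,\qquad|Ax|_-\le\lambda_1|x|_-\ \text{ on }\mathcal X_- .$$
Reachability gives $B^+\neq0$, so the second norm can be scaled to make $|B^-|_-\le|B^+|_+/2$.

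For $0<\varepsilon\le1$, set
$$\mu_k=|\bar\delta_k^+|_+,\qquad\mu'_k=|\bar\delta_k^-|_-+\varepsilon\sqrt{\bar s_k}.$$
By (6) and (7), with $C$ independent of $\varepsilon$ and $N$,
$$\mu_{k+1}\ge\lambda_2\mu_k-\frac{C}{\varepsilon N}(\mu_k+\mu_k'),\qquad
\mu'_{k+1}\le\lambda_1\mu'_k+C\Big(\varepsilon+\frac1{\varepsilon N}\Big)(\mu_k+\mu'_k).$$
Choose $\varepsilon$ small and then $N_0$ large, so that
$$\varepsilon\sqrt c\,|B|\le|B^+|_+/2,\qquad 4C\Big(\varepsilon+\frac1{\varepsilon N_0}\Big)\le\lambda_2-\lambda_1 .$$
The first condition gives $\mu'_0\le\mu_0$. Put $\lambda=(\lambda_1+\lambda_2)/2>1$. By the second condition, $\mu'_k\le\mu_k$ implies $\mu'_{k+1}\le\lambda\mu_k\le\mu_{k+1}$. Thus $\mu_k\ge\lambda^k\mu_0$ for all $k$.

**2)** Start from zero errors. Applying (2) with zero data shows that $u_{i,0}=0$. Let $w_{i,0}=-N\epsilon_0$ for all $i$, and let $w=0$ afterwards. Then $\delta_{i,1}=\epsilon_0B$.

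Each agent would observe the same history if there were no disturbance and $v_{i,0}=\epsilon_0$. The argument of part 1) therefore applies from time 1, with $s_{i,1}=\gamma^2\epsilon_0^2$. The quantity $\sqrt c\,|B|$ is replaced by $\gamma$, so $N_0$ does not depend on $c$. ∎

## 4 Fully distributed implementation

In this section $p$ is arbitrary. Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $B=\operatorname{col}(B_u,B_s)$, where $A_u\in\mathbb R^{m\times m}$ and $\rho(A_s)<1$. Call a block length $L$ *admissible* if $pL\ge2m$ and
$$R_L=[A_u^{L-1}B_u\ \cdots\ A_uB_u\ \ B_u]$$
has rank $m$. The length $L=2m$ is always admissible. Define
$$W=R_LR_L^\top,\qquad F=W^{-1/2}A_u^LW^{1/2},\qquad\varphi_L=\|F\|>1 .$$

**Theorem 2.** *Let $L$ be admissible and $\beta>\varphi_L$. There is a fully distributed strategy, depending only on $(A,B,L,\beta)$, with the following properties.*

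**1)** *It secures level $\beta$, with constants independent of the graph.*

**2)** *If all agents use it on a graph satisfying Assumption 1, then $\delta_i,u_i\in\ell_2$ for all initial states and all $\ell_2$ disturbances. In particular, the network synchronizes.*

**3)** *On each such network, $\|\delta_i\|+\|u_i\|\to0$ as the initial errors and $\|w\|$ tend to zero.*

### 4.1 Control channel and free channel

The agent index is omitted when possible. Block $t\ge1$ consists of the steps $(t-1)L,\dots,tL-1$. Let $U_t$ and $V_t$ stack the values of $u$ and $v$ in this block.

The matrix $\Gamma_1=W^{-1/2}R_L$ has orthonormal rows. Since $pL\ge2m$, it extends to $\Gamma=\operatorname{col}(\Gamma_1,\Gamma_2)\in\mathbb R^{2m\times pL}$ with orthonormal rows. The agent applies
$$U_t=\Gamma^\top o_t,\qquad o_t=\operatorname{col}(\alpha_t,\pi_t),\qquad \alpha_t,\pi_t\in\mathbb R^m .$$
The *control channel* $\alpha_t$ moves the $A_u$-component of the state. The *free channel* $\pi_t$ has no effect on that component at the end of the block.

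Let $\xi_t=W^{-1/2}\delta^u_{(t-1)L}$, where $\delta^u$ is the $A_u$-component of $\delta$. After step $k$, the agent knows
$$\hat v_k=B^\dagger(\delta_{k+1}-A\delta_k)+u_k=v_k+B^\dagger\omega_k .$$
Let $\hat V_t$ stack these values. At the end of block $t$, the agent computes
$$y_t=\xi_{t+1}-F\xi_t+\alpha_t,\qquad b_t=\Gamma_2\hat V_t,\qquad z_t=\operatorname{col}(y_t,b_t).\tag{8}$$
The initial error is recorded in a fictitious block 0, with $\xi_0=0$, $o_0=0$, $V_0=0$, $y_0=\xi_1$ and $b_0=0$. By (1),
$$z_t=\Gamma V_t+\nu_t,\qquad\|\nu\|\le C(|\delta_0|+\|\omega\|),\tag{9}$$
where $\nu$ depends only on the initial error $\delta_0$ and on $\omega$. When all agents use this encoding,
$$z_{i,t}=\sum_jP_{ij}o_{j,t}+\nu_{i,t}.\tag{10}$$

### 4.2 The strategy

The agents relay a copy of their errors on the free channel and amplify it slightly faster than the errors grow. Small multiples of the relayed copy then suffice to cancel the errors. The required multiples depend on the graph, so the agents search for them. Occasional nonnegative *beacons* keep their searches aligned.

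Write $\varphi=\varphi_L$. Choose $r$, $\eta\in(0,1/2]$ and an integer $J\ge2$ such that
$$\varphi<r,\qquad\gamma:=r+(\varphi+4)\eta<\beta,\qquad\varphi^J<r^{J-1}.\tag{11}$$
Blocks with $t\equiv-1\pmod J$ are *beacon blocks*, and all others are *relay blocks*. For a relay block $t\ge1$, let $t^-$ be the preceding relay block.

A *program* consists of a period $H$, which is a positive multiple of $J$, and rational $m\times m$ matrices $G_1,\dots,G_{H-1}$ such that
$$\|G_j\|\le\eta2^{-j},\qquad G_j=0\ \text{ whenever }J\text{ divides }j .$$
Fix a list $\vartheta_0,\vartheta_1,\dots$ in which every program appears infinitely often. Define
$$\Theta(X)=\vartheta_{\lfloor\sqrt{|\ln X|}\rfloor}\ \ (X>0),\qquad\Theta(0)=\vartheta_0 .$$

---

**Algorithm 1.** Strategy of one agent in block $t$

**Step 1.** Compute $X_t=\big(\sum_{\tau<t}|z_\tau|^2\big)^{1/2}$, with $X_t=0$ for $t\le0$. Select the program $(H,G_1,\dots,G_{H-1})=\Theta(X_t)$.

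**Step 2.** Set $\alpha_t=F\xi_t+f_t$, where
$$f_t=\begin{cases}\sum_{j=1}^{H-1}G_jb_{t-j},&t\equiv-1\pmod H,\\0,&\text{otherwise.}\end{cases}$$

**Step 3.** With $e_1=\operatorname{col}(1,0,\dots,0)$, set
$$\pi_t=\begin{cases}\eta\,\xi_t,&t\equiv0\pmod H,\\ \eta\,(X_t^2-X_{t-J}^2)^{1/2}e_1,&t\equiv-1\pmod J,\\ r\,b_{t^-},&\text{otherwise.}\end{cases}$$

**Step 4.** Apply $U_t=\Gamma^\top\operatorname{col}(\alpha_t,\pi_t)$ and record $z_t$ by (8).

---

**Lemma 2.** *For every received sequence $z$ and every $t$,*
$$\Big(\sum_{\tau\le t}|\xi_\tau|^2\Big)^{1/2}\le2X_t,\qquad\Big(\sum_{\tau\le t}|o_\tau|^2\Big)^{1/2}\le\gamma X_t .$$

*Proof.* All sequence norms in this proof are taken over $\tau\le t$. Whichever programs are selected, $|f_\tau|\le\eta\sum_{j=1}^{\tau}2^{-j}|b_{\tau-j}|$. Young's inequality gives $\|f\|\le\eta X_t$. By (8) and Step 2, $\xi_\tau=y_{\tau-1}-f_{\tau-1}$ for $\tau\ge1$. This proves the first bound.

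Now $\alpha_\tau=Fy_{\tau-1}+(f_\tau-Ff_{\tau-1})$. The terms $Fy_{\tau-1}$ and $rb_{\tau^-}$ occupy different coordinates of $o_\tau$, and each $b_\tau$ is relayed at most once. Their joint norm is therefore at most $rX_t$. The terms containing $f$ have norm at most $(1+\varphi)\eta X_t$. The terms $\eta\xi_\tau$ have norm at most $2\eta X_t$. The squared beacons telescope, so the beacons have norm at most $\eta X_t$. These four bounds add up to $\gamma X_t$. ∎

**Lemma 3.** *Let $P$ be nonnegative, with row sums at most one and $\rho(P)<1$. If all agents run Algorithm 1 in the interconnection (10) with $\nu_i\in\ell_2$, then $z_i\in\ell_2$ for all $i$. Moreover, $\max_i\|z_i\|\to0$ as $\max_i\|\nu_i\|\to0$.*

*Proof.* See Appendix. ∎

*Proof of Theorem 2.* By Lemma 2 and (9),
$$\|u\|=\|o\|\le\gamma\|z\|\le\gamma\|v\|+C(|\delta_0|+\|\omega\|).$$
Lemma 2 also bounds $\delta^u$ at the block boundaries. Equation (1) then bounds it inside the blocks, and bounds the other component because $\rho(A_s)<1$. Hence
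$$\|\delta\|\le C(\|v\|+|\delta_0|+\|\omega\|).\tag{12}$$
These constants do not depend on the graph. By the Cauchy–Schwarz inequality, $\|v_i\|^2\le\sum_jP_{ij}\|u_j\|^2$. Since $\gamma<\beta$, inequality (2) follows for small $q$ and large $c$. This proves 1). Statements 2) and 3) follow from Lemma 3, the bound $\|u_i\|\le\gamma\|z_i\|$, and (12). ∎

### 4.3 The attenuation threshold

**Corollary 1.** *If $p=1$, then $\rho M\le\beta_{\rm sync}\le\varphi_{2m}<\infty$. If $m=1$, then*
$$\beta_{\rm sync}=\begin{cases}\rho^2,&p=1,\\ \rho,&p\ge2.\end{cases}$$
*The same statements hold if Definition 2 is restricted to fully distributed strategies.*

*Proof.* The first statement follows from Theorems 1 and 2. Let $m=1$. Then $A_u$ is a real number $a$ with $|a|=\rho=M$, and $\varphi_L=\rho^L$. The length $L=2$ is admissible when $p=1$, and $L=1$ is admissible when $p\ge2$.

It remains to prove $\beta_{\rm sync}\ge\rho$ for $p\ge2$. Consider an unpinned agent with zero initial error and $\omega=0$. By (2), its first input is $u_0=0$. Let all its neighbors play $v_k=a^{-k}B_u^\top$. Square-summability of $\delta^u$ requires $\sum_ka^{-k}B_u(v_k-u_k)=0$. Therefore
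$$\|v\|^2=\sum_{k\ge1}v_k^\top u_k\le\rho^{-1}\|v\|\,\|u\|,$$
and (2) gives $\beta\ge\rho$. ∎

Reference [1] allows different input matrices $B_i$. The term $B(v_i-u_i)$ in (1) then becomes $\sum_jP_{ij}B_ju_j-B_iu_i$. Let $\Gamma^{(i)}$ map $2n$ consecutive inputs of $(A,B_i)$ to the states reached from zero after $2n$ steps and after $n$ steps. This map is onto when $(A,B_i)$ is reachable.

**Corollary 2.** *Let $\rho(A)>1$, let every $(A,B_i)$ be reachable, and let*
$$\beta>2\|A^{2n}\|\max_{i,j}\|\Gamma^{(i)\dagger}\|\,\|\Gamma^{(j)}\| .$$
*There are strategies, that of agent $i$ depending only on $(A,B_i)$, which secure level $\beta$ and have properties 2) and 3) of Theorem 2.*

*Proof.* Use blocks of length $2n$, channels of dimension $n$, and $F=A^{2n}$. Choose the constants in (11) with $\varphi=\|F\|$ and $\gamma<2\varphi$. Let $\xi_t$ be the error at the start of block $t$, and $\delta^{\rm mid}_t$ the error $n$ steps later. Agent $i$ applies $U_t=\Gamma^{(i)\dagger}o_t$, computes $y_t$ by (8), and sets $b_t=\delta_t^{\rm mid}-A^n\xi_t+\pi_t$. For arbitrary neighbor inputs,
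$$z_{i,t}=\sum_jP_{ij}\Gamma^{(j)}U_{j,t}+\nu_{i,t},$$
with $\nu_i$ as in (9). Lemma 2 gives $\|u_i\|\le\gamma\|\Gamma^{(i)\dagger}\|\,\|z_i\|$ and $\|\xi_i\|\le2\|z_i\|$, from which (2) follows as before. When all agents use this encoding, (10) holds and Lemma 3 applies. ∎

**Remark 3.** Algorithm 1 establishes what is achievable and is not proposed as a practical design. Unlike the learning methods of Reference [1], it uses the agent model. It also needs a common clock and memory that is not bounded in advance. Its transients can be very large, and no linear gain from $w$ to the errors of the whole network is claimed.

## 5 Illustrative example

Let $A=2$, $B=1$ and $E_i=0$. The single-agent level is $M=2$, while $\beta_{\rm sync}=4$.

**1) The minmax feedback.** On $\mathcal K_2$, take $\beta=2$ and $q=4/9$. Since $v_i=u_j/2$, the stage cost is $\frac49\delta^2+u^2-8v^2$. The function $4\delta^2$ solves the Bellman equation, because
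$$\min_u\max_v\Big\{\tfrac49\delta^2+u^2-8v^2+4(2\delta-u+v)^2\Big\}=\min_u\Big\{\tfrac49\delta^2+u^2+8(2\delta-u)^2\Big\}=4\delta^2 .$$
The minmax feedback is $u=\frac{16}9\delta$. The gain condition in the lemma of Section 2.2.2 of Reference [1] reads $4\ge1/2$, so it holds. Against the worst-case neighbor the error obeys $\delta_{k+1}=\frac49\delta_k$, and this is the loop analyzed in that lemma. When both agents use the minmax feedback, however, (6) gives $\bar\delta_{k+1}=\frac{10}9\bar\delta_k$. The network does not synchronize.

**2) Arbitrary strategies at level 3.** On $\mathcal K_{45}$, take $\beta=3$ and $\gamma^2=10$. Test a feasible triple with $v_k=2^{-k-1}(2\delta-u)$. A square-summable state requires $\sum_{k\ge1}2^{-k}U_k=\frac53(2\delta-u)$, and the Cauchy–Schwarz inequality gives
$$s\ge u^2+5(2\delta-u)^2 .$$
Thus $\bar s_k\le420\,\bar\delta_k^2$ implies $|\bar u_k|\le10|\bar\delta_k|$. Consequently
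$$|\bar\delta_{k+1}|\ge\tfrac{16}9|\bar\delta_k|,\qquad\bar s_{k+1}\le1320\,\bar\delta_k^2\le420\,\bar\delta_{k+1}^2 .$$
From equal nonzero initial errors, every profile securing level 3 with $c\le420$ therefore diverges at least as fast as $(16/9)^k$.

**3) One strategy at level 5.** Take $L=2$, $\Gamma=\frac1{\sqrt5}\begin{bmatrix}2&1\\1&-2\end{bmatrix}$, $r=4.5$, $\eta=0.05$ and $J=13$. Then $F=4$, and (11) holds with $\gamma=4.9$. Algorithm 1 secures level 5 and synchronizes every graph satisfying Assumption 1.

## 6 Conclusions

For exponentially unstable single-input agents that observe only their local errors, minmax guarantees below $\rho M$ are incompatible with synchronization on all graphs. A finite level is always attainable by a fully distributed strategy with a common clock. With one unstable mode and all other modes strictly stable, the threshold is exactly the square of the single-agent optimum, and a second independent input removes this loss. The exact threshold for $m\ge2$, and the threshold for prescribed state and disturbance weights, are not determined here.

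## 7 Appendix

***Proof of Lemma 3.*** First suppose that the graph of $P$ is strongly connected, allowing a single node. Put
$$D=\max_i\|\nu_i\|,\qquad Y_t=\max_iX_{i,t}.$$
Constants may depend on $P$, but not on $t$ or $\nu$. Lemma 2 and (10) give
$$Y_0=0,\qquad Y_{t+1}\le\gamma Y_t+D.\tag{13}$$

**Step 1: the agents' energies are comparable.** Let $P_{ij}>0$ and let $\tau$ be a beacon block. Beacons are nonnegative multiples of $e_1$, so they cannot cancel in (10). The beacons sent by agent $j$ through block $\tau$ have norm exactly $\eta X_{j,\tau}$. Hence
$$X_{i,\tau+1}\ge\eta P_{ij}X_{j,\tau}-D .$$
Any $J$ consecutive blocks contain a beacon block, and the energies are nondecreasing. Thus $X_{i,t+J}\ge\eta P_{ij}X_{j,t}-D$ for all $t$.

Iterating along paths of length less than $N$ gives $Y_t\le C(X_{i,t+JN}+D)$ for every $i$. By (13), $Y_{t+JN}\le C(Y_t+D)$, and $Y_t\le CD$ for $t<JN$. Therefore there is $C_1\ge1$ such that
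$$Y_t\le C_1(X_{i,t}+D)\quad\text{for all }i,t.\tag{14}$$

**Step 2: some program contracts the error.** Suppose that all agents use the same program during a period starting at $t_0\equiv0\pmod H$. For now, let $\nu=0$ during this period. Stacking the agents' variables, (8) and (10) give
$$\xi_{t+1}=(P\otimes F)\xi_t-((I-P)\otimes I)f_t .$$
Since $f_t$ vanishes except in the last block,
$$\xi_{t_0+H}=(P^H\otimes F^H)\xi_{t_0}-((I-P)\otimes I)f_{t_0+H-1}.\tag{15}$$
The period contains $\ell=H(J-1)/J$ relay blocks. In the $l$-th of them, the agents receive $b=\eta r^{l-1}(P^l\otimes I)\xi_{t_0}$.

Take $H>2N$, so that $\ell\ge N$. By the Cayley–Hamilton theorem, there are real numbers $c_h$ with
$$(I-P)^{-1}P^{H-\ell+N-1}=\sum_{h=0}^{N-1}c_hP^{N-1-h}.$$
The left side is bounded in $H$, because $\rho(P)<1$, and lies in the fixed space spanned by $I,\dots,P^{N-1}$. The $c_h$ can therefore be chosen bounded in $H$. Multiplying by $P^{\ell-N+1}$ gives
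$$(I-P)^{-1}P^H=\sum_{h=0}^{N-1}c_hP^{\ell-h}.$$

Let $j_0<\dots<j_{N-1}$ be the $N$ smallest positive integers not divisible by $J$. They are at most $2N$, and block $t_0+H-1-j_h$ is the $(\ell-h)$-th relay block of the period. Set
$$G_{j_h}=\frac{c_h}{\eta\,r^{\ell-h-1}}F^H,$$
and set all other $G_j$ to zero. Then
$$f_{t_0+H-1}=\big((I-P)^{-1}P^H\otimes F^H\big)\xi_{t_0},$$
so (15) gives $\xi_{t_0+H}=0$. Moreover, (11) gives
$$\|G_{j_h}\|\le C\big(\varphi^J/r^{J-1}\big)^{H/J}\to0\qquad(H\to\infty).$$

Fix $H$ so large that these norms are less than $\eta2^{-2N}$. Replace the $G_{j_h}$ by sufficiently close rational matrices. The result is a program $\vartheta$ whose noise-free period map $\xi_{t_0}\mapsto\xi_{t_0+H}$ has norm at most $1/2$.

**Step 3: this program bounds the energy.** We claim that there is $C_2\ge1$ such that, if all agents use $\vartheta$ in the blocks $t_1\le t<t_2$, then
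$$Y_{t_2}\le C_2(Y_{t_1}+D).\tag{16}$$
Let $t'$ be the first multiple of $H$ with $t'\ge t_1$. By (13), $Y_{t'}\le C(Y_{t_1}+D)$. This proves the claim if $t_2\le t'$, so assume $t_2>t'$.

Received beacons are never relayed. They also do not enter $f$, because $G_j=0$ when $J$ divides $j$. Within each period, therefore, $\xi$, $y$ and the relay-block values of $b$ are fixed causal linear functions of the value of $\xi$ at the start of the period and the values of $\nu$ during it.

By Step 2, the values of $\xi$ at the period starts in $[t',t_2)$ have $\ell_2$ norm at most $C(|\xi_{t'}|+D)$. By Lemma 2, this is at most $C(Y_{t'}+D)$. The same bound then holds for $y$ and for the relay-block values of $b$ on $[t',t_2)$.

Each agent's beacons before $t_2$ have norm at most $\eta Y_{t_2}$. By (10), the beacon-block values of each $b_i$ before $t_2$ have norm at most $\eta Y_{t_2}+D$. Hence
$$Y_{t_2}\le C(Y_{t'}+D)+\eta Y_{t_2}.$$
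Since $\eta\le1/2$, this proves (16).

**Step 4: the search cannot pass a long run of $\vartheta$.** Put $C_3=C_2(2\gamma C_1+2)$. Call $x>0$ *good* if $\Theta=\vartheta$ on $(x,C_3x]$. Whenever $\vartheta_l=\vartheta$, we have $\Theta=\vartheta$ on both intervals
$$\big(e^{l^2},e^{(l+1)^2}\big)\quad\text{and}\quad\big(e^{-(l+1)^2},e^{-l^2}\big).$$
Their endpoint ratio is $e^{2l+1}$, and $\vartheta$ occurs infinitely often in the list. So there are arbitrarily large and arbitrarily small good numbers.

Let $x\ge D$ be good. We show that $Y_t\le C_3x$ for all $t$. Otherwise, let $t_2$ be the first time at which $Y_t>C_3x$, and let $t_1\le t_2$ be the first time at which $Y_t>2C_1x$. By (13), $Y_{t_1}\le(2\gamma C_1+1)x$. For $t_1\le t<t_2$, inequality (14) gives
$$x<X_{i,t}\le C_3x\quad\text{for every }i .$$
All agents therefore use $\vartheta$ in these blocks. Then (16) gives $Y_{t_2}\le C_2(2\gamma C_1+2)x=C_3x$, a contradiction.

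Thus $\max_i\|z_i\|\le C_3x$ for every good $x\ge D$. Large good numbers give $z_i\in\ell_2$, and small ones give the limit as $D\to0$.

**Step 5: general graphs.** Order the strongly connected components so that each receives signals only from itself and earlier components. Each diagonal block of $P$ has row sums at most one and spectral radius less than one. The signals from earlier components do not depend on the current component, and can be included in its $\nu_i$. They satisfy $\|o_j\|\le\gamma\|z_j\|$ by Lemma 2. Both conclusions follow by induction over the components. ∎
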